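# Joint Estimation of Multiple Graphical Models with Unknown Structural Relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

Related Gaussian graphical models often share different edges within different groups of models. Ma and Michailidis (2016) showed that knowing these groups improves the rate at which the precision matrices can be estimated. We show that the groups need not be known. For $K$ models, we construct a polynomial-time estimator whose squared Frobenius risk is within a factor $O(\log R+\log\log K)$ of the known-group rate, simultaneously for all group structures. Here $R$ measures the overlap between groups. The factor is constant when $R$ is bounded and the average degree is at least polylogarithmic in $K$. In the worst case over the dimension, no estimator has a smaller factor. The guarantee assumes only bounded eigenvalues and holds for every sample size. Models in one group may have unrelated edge weights, and different groups need not be separated.

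**Keywords:** Gaussian graphical model, structured sparsity, adaptation, minimax rate, greedy covering

## 1. Introduction

A centered Gaussian vector in $\mathbb R^p$ has a conditional independence graph whose edges are the nonzero off-diagonal entries of its precision matrix. A precision matrix with $s$ edges can be estimated from $n$ observations with squared Frobenius error of order $(p+s)\log p/n$ (Rothman et al., 2008). The logarithm on $s$ is the cost of locating the edges. When several related models are observed, one hopes to share this cost among them.

Much of the literature does so through a support common to all models (Guo et al., 2011; Danaher et al., 2014; Cai et al., 2016; Ren et al., 2019; Bhowal et al., 2026). Ma and Michailidis (2016) allow much richer relationships. For each pair of nodes, a *pattern* $\mathscr G$ partitions the $K$ models into groups that agree on the presence of that edge. Building on Lounici et al. (2011), their Theorem 1 gives, with high probability,

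$$\frac1K\sum_{k=1}^K\|\hat\Omega^k-\Omega_0^k\|_F\lesssim\Big\{\frac{S_0(|g_{\max}|+\log G_0)}{nK}\Big\}^{1/2}.\tag{1}$$

Here $S_0$ counts the nonzero groups in all nodewise regressions, $|g_{\max}|$ is the largest group size, and $G_0\ge p-1$ is the largest number of groups in one regression. The pattern must be supplied to the estimator. The theorem also assumes a restricted eigenvalue condition, and its proof uses $n\gtrsim S_0(|g_{\max}|+\log G_0)$.

Several lines of work dispense with a supplied pattern. Fusion and clustering methods exploit similarity of parameter *values* (Zhu et al., 2014; Saegusa and Shojaie, 2016; Price et al., 2021; Li and Li, 2026), which a shared support does not provide. The optimal rates under combined group and entrywise sparsity (Abramovich and Grinshtein, 2013; Cai et al., 2022) charge about $\log(K/h)$ for every occurrence of an edge present in $h$ models. Peterson et al. (2015), Shervashidze and Bach (2015) and Jalali et al. (2019) learn relationships between supports through hierarchical models and are closest to our aim. Banerjee et al. (2020) study thresholding when an informative auxiliary sequence is given. To our knowledge, none of these results attains (1) for an unknown pattern as $K$ grows.

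We make three contributions. First, we prove an oracle inequality over all patterns for a polynomial-time estimator that is given none of them. Its rate is at least as good as (1) when the pattern uses a bounded number of partitions and the average degree is at least of order $\log^4(3K)$. Second, we determine the worst-case price of not knowing the pattern, and show that our estimator pays no more. Third, for a supplied pattern we sharpen the rate (1), in expectation, and remove its restricted eigenvalue and sample size conditions.

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. The Adaptive Structural Estimation Method

For each $k\in[K]=\{1,\dots,K\}$ we observe $n$ draws from $\mathcal N(0,\Sigma_0^k)$ in dimension $p\ge2$, all independent. Put $\Omega_0^k=(\Sigma_0^k)^{-1}$. We assume that the eigenvalues lie between two known positive constants. After rescaling, this reads:

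**(A)** For a known $\kappa\ge2$, the tuple $\Omega_0=(\Omega_0^k)_k$ belongs to $\mathcal S_\kappa=\{\Omega: I\preceq\Omega^k\preceq\kappa I\text{ for all }k\}$.

For tuples, $\|\Omega\|_F^2=\sum_k\|\Omega^k\|_F^2$. Let $\mathcal P$ be the set of pairs $e=(i,j)$ with $i<j$, and call the elements of $\mathcal P\times[K]$ *entries*. Positive constants $c,C$ depend only on $\kappa$ and may change between lines. We write

$$\rho=1-\kappa^{-2},\qquad B=\log^4(3K).$$

### 2.1 Screening and Refitting

Given a current estimate $\Omega\in\mathcal S_\kappa$, take five unused batches of $m$ observations from every model. With $\hat\Sigma^{(r),k}$ the uncentered sample covariance matrices, form

$$U^{(r),k}=\sqrt m\,\{\Omega^k+(\Omega^k)^{-1}-\hat\Sigma^{(r),k}\},\qquad r=1,\dots,5.$$

These are independent copies of a rescaled gradient step for the likelihood. We write $U^{(r)}_{ek}$ for their off-diagonal elements. One update has two steps.

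**(I)** Use $U^{(1)},\dots,U^{(4)}$ to select a set $\hat A$ of entries, as described in Section 2.3.

**(II)** In $U^{(5)}/\sqrt m$, set the off-diagonal elements outside $\hat A$ to zero, symmetrically. Then truncate the eigenvalues of each matrix to $[1,\kappa]$.

Start from identity matrices and use batch sizes $m_i=\lceil\rho^{-i/2}\rceil$ for $i=1,\dots,i_*$. Here $i_*\ge0$ is the largest integer with $5\sum_{i\le i_*}m_i\le n/2$. This outer loop combines iterative thresholding (Blumensath and Davies, 2009) with growing batches (Friedlander and Schmidt, 2012). The new ingredient is step (I).

### 2.2 An Illustrative Example

The following informal picture motivates the construction. Suppose the models form unknown classes, each with its own graph of $s$ edges. An entry of $U$ whose mean is a large constant is lost among the $p^2$ noisy entries of its own model. It can be recognized by inspecting the same pair in about $\log p$ classmates.

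To find classmates, we compare the locations of large entries in two models. After centering, the number of coincidences has mean of order $s$ and fluctuations of order $\sqrt{p^2}=p$. The comparison therefore starts to work when $s$ is of order $p$. This is also the point at which the edges begin to cost more than the diagonal.

With several partitions, the models most similar to model $k$ may all explain the same part of its graph. We therefore choose them one at a time, each to explain edges that the earlier ones missed. The groups themselves are never recovered, so no separation condition is needed.

### 2.3 The General Case

Fix an odd, nondecreasing $C^2$ function $\varphi$ that equals $0$ on $[0,1/2]$ and $1$ on $[3/4,\infty)$. The tuning parameter $\lambda$ is a power of two. Define

$$\xi^\mu_{ek}=\varphi(U^{(1)}_{ek}/\mu)\,\varphi(U^{(2)}_{ek}/\mu),\qquad \xi^*=\xi^{\lambda/16},\qquad \hat t_k=\Big(\sum_e\xi^*_{ek}\Big)_++pB.$$

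Each product has nonnegative mean, and oddness keeps it nearly centered where there is no signal.

For a small constant $\alpha$, let $\bar\mu$ be the smallest power of two with $40\alpha\bar\mu^2\ge\log p$. The *levels* are the powers of two in $[\lambda,\bar\mu]$; there may be none. For each level put

$$T_\mu=\lceil\exp(\alpha\mu^2)\rceil,\qquad L_\mu=\bar\mu^2/\mu^2.$$

For $H\subset[K]$ and $k\ne l$, let

$$r^\mu_e(H)=\mathbf 1\{|U^{(3)}_{ej}|<\mu/2\text{ for all }j\in H\},\qquad \hat Q_\mu(k,l,H)=\sum_e r^\mu_e(H)\,\xi^*_{ek}\,\xi^\mu_{el}.$$

For every model $k$ and level $\mu$, build $L_\mu$ disjoint *teams* in succession. A team starts as $H=\emptyset$ and receives $T_\mu$ picks. A model $l\ne k$ is available if $\hat t_l\le T_\mu\hat t_k$ and it has not yet been picked for this $(k,\mu)$. Each pick adds to $H$ the available $l$ that maximizes $\hat Q_\mu(k,l,H)$, with ties broken by index. The pick is skipped if no model is available. Let $\mathcal H_{k\mu}$ be the union of the teams.

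Let $V$ be $U^{(4)}$ truncated entrywise to $[-b\sqrt m,b\sqrt m]$, where $b=\kappa+1$, and put

$$N_\mu(e,k)=\#\{l\in\mathcal H_{k\mu}:|V_{el}|\ge\mu/8\}.$$

The entry $(e,k)$ belongs to $\hat A$ if $|V_{ek}|\ge\max(\bar\mu,\lambda)$, or if some level $\mu$ satisfies all of the following:

- **(a)** $|V_{ek}|\ge\mu/2$;
- **(b)** $8N_\mu(e,k)\ge L_\mu/\mu$;
- **(c)** $8\sum_{\mu\le\mu'\le\nu}\mu'^2N_{\mu'}(e,k)\ge\nu^2$ for every level $\nu\ge\mu$.

Sums over $\mu,\mu',\nu$ always run over levels. Each $(k,\mu)$ needs at most $K$ picks, at a cost of $O(Kp^2)$ each, so the method runs in time polynomial in $n$, $p$ and $K$.

The picks follow the greedy rule for maximum coverage (Nemhauser et al., 1978). Borrowing from neighbors without recovering clusters appears in Zhang et al. (2017). Thresholding before searching for a submatrix appears in Cai et al. (2017).

### 2.4 Choice of Tuning Parameters

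The constant $\alpha$ and a power of two $\lambda_*$ depend only on $\kappa$ and are fixed in Appendix A. Run the method for $\lambda=\lambda_*,2\lambda_*,4\lambda_*,\dots$, ending with the first value for which $\exp(\alpha\lambda^2/2)\ge B$. All runs use the same observations. The final estimator $\hat\Omega$ is the output that minimizes

$$\sum_k\{\operatorname{tr}(\tilde\Sigma^k\Omega^k)-\log\det\Omega^k\},\tag{2}$$

where $\tilde\Sigma^k$ is computed from the remaining observations, of which there are at least $n/2$.

## 3. Theoretical Results

### 3.1 Estimation Consistency

A pattern $\mathscr G$ assigns a partition $\mathscr G^e$ of $[K]$ to every $e\in\mathcal P$. A *block* is a pair $(e,g)$ with $g\in\mathscr G^e$. For a set $J$ of blocks of one pattern, define

$$A=\bigcup_{(e,g)\in J}\{e\}\times g,\qquad S=|J|,\qquad M=|A|,\qquad \mathcal E=\sum_{(e,k)\notin A}(\Omega^k_{0,e})^2.$$

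If $J$ is the set of nonzero blocks, then $\mathcal E=0$, $S_0=2S$ and $M\le S|g_{\max}|$. Let $d=\max\{1,M/(pK)\}$, which is half the average degree of the graphs in $A$, truncated below at one. The *overlap* $R$ of $J$ is defined by

$$w_{kl}=\max\{1/|g|:(e,g)\in J,\ k,l\in g\},\qquad R=\max\Big\{1,\ \max_k\sum_lw_{kl}\Big\},$$

where an empty maximum is zero. Always $R\le K$. If each model lies in at most $r$ distinct groups of $J$, then $R\le r$. In particular, this holds when the pattern uses $r$ distinct partitions.

**Theorem 1.** *Assume (A). For all $n,K\ge1$ and $p\ge2$, every pattern, and every set $J$ of its blocks, the estimator of Section 2 satisfies*

$$\mathbb E\|\hat\Omega-\Omega_0\|_F^2\le C\mathcal E+\frac Cn\Big\{pK+S\log p+M\log\Big(2R+\frac{\log^4(3K)}{d}\Big)\Big\}.\tag{3}$$

The proof is in Appendix A. Since $\hat\Omega$ depends on neither the pattern nor $J$, the bound may be minimized over both. We describe three cases, with $J$ the set of nonzero blocks.

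*A bounded number of partitions.* The illustration and the climate application of Ma and Michailidis (2016) use two and three partitions. If $R=O(1)$ and $d\gtrsim\log^4(3K)$, then (3) and the Cauchy–Schwarz inequality give

$$\mathbb E\,\frac1K\sum_k\|\hat\Omega^k-\Omega_0^k\|_F\lesssim\Big\{\frac{M+S\log p}{nK}\Big\}^{1/2}.$$

This is the rate (1), with the largest group size replaced by the average size of a nonzero group and $G_0$ replaced by $p$. It is obtained without the pattern.

*An unknown ordering or hierarchy.* Suppose that all groups are intervals in some ordering of the models. This covers edges with their own change points, and groups formed by the subtrees of a tree. Then $w_{kl}\le1/(|k-l|+1)$ in that ordering, so $R\le2\log(3K)$. The factor on $M$ is $O(\log\log K)$.

*Comparison with methods that use no pattern.* Let $K=p$, and let the models form classes of size about $\log p$. Give each class an independent random graph of average degree about $\log^4p$. The rates for separate estimation and for combined group and entrywise sparsity are both $M\log p/n$. Theorem 1 gives $M/n$, the rate for known edge sets.

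When a pattern is supplied, step (I) can be simplified. For a number $\tau\ge0$, let $\hat A$ be the union of the blocks with

$$\sum_{k\in g}V_{ek}^2\ge\lambda_*^2(|g|+\tau),\tag{4}$$

and call the last iterate $\hat\Omega_{\mathscr G}$.

**Theorem 2.** *Assume (A), and let $J$ be any nonempty set of blocks of the supplied pattern.*

1. *With $\tau=\log p$,*
$$\mathbb E\|\hat\Omega_{\mathscr G}-\Omega_0\|_F^2\le C\mathcal E+C(pK+M+S\log p)/n.$$
2. *Suppose that all variables have variance one. Set the diagonal of each $\hat\Sigma^{(5),k}$ to one, and take $\tau=\log(pG_0)$, where $G_0=\max_i\sum_{e\ni i}|\mathscr G^e|$. Then*
$$\mathbb E\|\hat\Omega_{\mathscr G}-\Omega_0\|_F^2\le C\mathcal E+C(M+S\log G_0)/n.$$

Ma and Michailidis (2016) also assume unit variances, so part 2 implies (1) in expectation for every $n$. The estimator in part 1 can be added to the candidates in (2). By (16) below, the selected estimator then satisfies both (3) and part 1. Thus a wrong pattern costs only a constant factor.

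### 3.2 Optimality

The next result justifies $(pK+M+S\log p)/n$ as the known-pattern benchmark and determines the price of adaptation.

**Theorem 3.**

1. *Fix $\epsilon\in(0,1)$ and any pattern whose groups all have size $g_0$. Let $S\ge1$ and $M=Sg_0$, and suppose that $6dp^\epsilon\le\min\{p-1,\sqrt{n/\log p}\}$. Over the tuples in $\mathcal S_\kappa$ with at most $S$ nonzero blocks, every estimator, even one given the pattern, has maximum risk at least*
$$c\,(pK+M+\epsilon S\log p)/n.$$
2. *For every $K$ and $1\le R_0\le K$ there is a dimension $p$ such that, for all large $n$, every estimator $\check\Omega$ based on the data alone satisfies*
$$\sup\frac{n\,\mathbb E\|\check\Omega-\Omega_0\|_F^2}{pK+M+S\log p}\ge c\log\{2R_0\log(3K)\}.$$
*The supremum is over $\Omega_0\in\mathcal S_\kappa$, all patterns, and all $J$ with $\mathcal E=0$ and $R\le R_0$.*

For our estimator, Theorem 1 bounds the same supremum by $C\log\{2R_0\log(3K)\}$ for all $n$ and $p$. The worst-case price is therefore of exactly this order, and it is attained in polynomial time.

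### 3.3 Graph Selection

**Corollary 4.** *Suppose that every nonzero off-diagonal element of $\Omega_0$ has absolute value at least $\omega_{\min}$. Declare an edge wherever $|\hat\Omega^k_e|\ge\omega_{\min}/2$. The expected number of false and missed edges, over all $K$ graphs, is at most $2/\omega_{\min}^2$ times the right side of (3).*

Indeed, each error contributes at least $\omega_{\min}^2/2$ to the loss. In the third case of Section 3.1, the number of errors is a vanishing fraction of the number of edges as soon as $n\omega_{\min}^2\to\infty$, however slowly.

## 4. Discussion

Relationships between graphical models can be exploited without being specified or identified. The results have three limitations. First, the bounds hold in expectation and the estimator uses the eigenvalue bounds in (A). Second, Theorem 3 shows that the adaptation factor is sharp in the worst case over $p$, not for each $p$. We do not know whether a polynomial-time method can remove it when $p$ is much larger than $R\log K$. Third, the constants are large and we report no numerical study. A practical version would need calibrated thresholds and less sample splitting.

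## Appendix A. Proof of Theorem 1

We analyze the teams in A.1, the selected set in A.2, and the updates in A.3. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. For an array, $\|\Theta_A\|$ is the Euclidean norm of its restriction to $A$.

Consider one update and condition on the current iterate. Write $U^{(r)}=\Theta-W^{(r)}$, where

$$\Theta^k=\sqrt m\{\Omega^k+(\Omega^k)^{-1}-\Sigma_0^k\},\qquad W^{(r),k}=\sqrt m(\hat\Sigma^{(r),k}-\Sigma_0^k).$$

Each $\Theta^k$ has operator norm at most $b\sqrt m$. Hence $Y_{ek}=|V_{ek}-\Theta_{ek}|$ is at most $\min(|W^{(4)}_{ek}|,2b\sqrt m)$. Bernstein's inequality gives a constant $\gamma=\gamma(\kappa)\in(0,1)$ such that

$$\mathbb P(|W^{(r)}_{ek}|\ge x)\le2\exp(-\gamma x^2)\quad(0\le x\le2b\sqrt m),\qquad \mathbb P(Y_{ek}\ge x)\le2\exp(-\gamma x^2)\quad(x\ge0).\tag{5}$$

In particular, $\mathbb E\exp(\gamma Y_{ek}^2/2)\le3$. Set $\theta=\gamma/2048$ and $\alpha=\theta/640$. The definition of $\bar\mu$ gives

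$$\exp(-\theta\bar\mu^2/16)\le1/p,\qquad \exp(5\alpha\bar\mu^2)\le\sqrt p.\tag{6}$$

Throughout, $\lambda\ge\lambda_*$ and $\lambda_*$ exceeds a large constant depending on $\kappa$. The constants in A.1 and A.2 depend on neither $\lambda$ nor $\lambda_*$.

Let $a^\mu_{ek}=\mathbb E\xi^\mu_{ek}=\{\mathbb E\varphi(U^{(1)}_{ek}/\mu)\}^2$. For $\mu\ge\lambda/16$,

$$0\le a^\mu_{ek}\le\mathbb P(|U^{(1)}_{ek}|\ge\mu/2),\qquad a^\mu_{ek}\ge1/4\ \text{ if }|\Theta_{ek}|\ge\mu.\tag{7}$$

The second claim holds because (5) gives $|\mathbb E\varphi(U^{(1)}_{ek}/\mu)|\ge1-4\exp(-\gamma\mu^2/16)$. Put

$$a^*=a^{\lambda/16},\qquad s_k=\sum_ea^*_{ek},\qquad t_k=s_k+pB,\qquad t_+=\sum_kt_k.$$

Call an entry *visible* if $|\Theta_{ek}|\ge\lambda/16$. By (7), model $k$ has at most $4s_k$ visible entries. Lemma D.1(a) and $\|\Sigma_0^k\|_F^2\le p$ give

$$t_+\le C(M+\|\Theta_{A^c}\|^2+pKB).\tag{8}$$

Finally, let $\Gamma=\max_k\max(t_k/\hat t_k,\hat t_k/t_k)$. Then $\Gamma\le1+\max_k|\hat t_k-t_k|/(pB)$. Lemma D.1(b) with $q=4\log(3K)$ bounds the $L^q$ norm of the last maximum by $CK^{1/q}q^2p\le CpB$. Thus $\|\Gamma\|_4\le C$.

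### A.1 Greedy Covering

Define $Q_\mu(k,l,H)=\sum_er^\mu_e(H)a^*_{ek}a^\mu_{el}$. It lies in $[0,s_k]$ and decreases as $H$ grows.

Fix $(k,\mu)$. Each pick is determined by $U^{(1)}$, $U^{(2)}$ and the third-batch data of the earlier picks, and it differs from those picks. Given this history, its own third-batch data therefore have their unconditional law. We call this property *freshness*.

**Lemma A.1.** *Let $\mu\le b\sqrt m$ be a level, and let $H$ be the $j$-th team for $(k,\mu)$, with $j$ fixed. For every $l\ne k$,*

$$\mathbb E\big[\mathbf 1\{l\notin\mathcal H_{k\mu}\}\,Q_\mu(k,l,H)\big]\le C(t_k+t_l)/T_\mu.$$

**Proof.** Drop $\mu$ from $T$, $Q$ and $r$. For a nonrandom set $H'$,

$$(\hat Q-Q)(k,l,H')=\sum_er_e(H')\xi^\mu_{el}(\xi^*_{ek}-a^*_{ek})+\sum_er_e(H')a^*_{ek}(\xi^\mu_{el}-a^\mu_{el}).$$

In each sum the coefficients are independent of the centered variables. Lemma D.1(b,c), together with $\sum_e(a^*_{ek})^2\le s_k$, gives

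$$\|(\hat Q-Q)(k,l,H')\|_q\le Cq^2\big\{\sqrt{s_k}+\sqrt{s_l}+p\exp(-\gamma\mu^2/256)+q\sqrt p\big\}.$$

Let $\delta$ be the maximum of $|\hat Q-Q|(k,l,H')/(t_k+t_l)$ over $k\ne l$ and $|H'|\le T$. With $q=(T+2)\log(3K)$, there are at most $\exp(q)$ such triples. Using $\sqrt{Bs_k}\le t_k/\sqrt p$ and then (6),

$$\|\delta\|_2\le\|\delta\|_q\le CT^3\{p^{-1/2}+\exp(-\gamma\mu^2/256)\}\le CT^3\exp(-5\alpha\mu^2)\le CT^{-2}.\tag{9}$$

Now let $l\notin\mathcal H_{k\mu}$. If $\hat t_l>T\hat t_k$, then $Q(k,l,H)\le t_k\le\Gamma^2t_l/T$.

Otherwise $l$ was available at every pick, so the team has $T$ members $l_1,\dots,l_T$. Write $H_i=\{l_1,\dots,l_i\}$. Every available model $l'$ has $t_{l'}\le\Gamma^2Tt_k$. Monotonicity and the greedy rule give

$$Q(k,l,H)\le Q(k,l,H_{i-1})\le Q(k,l_i,H_{i-1})+4\delta\Gamma^2Tt_k.$$

Average over $i$. By freshness and (7), summing over the picks actually made,

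$$\mathbb E\sum_iQ(k,l_i,H_{i-1})\le\mathbb E\sum_i\sum_ea^*_{ek}\{r_e(H_{i-1})-r_e(H_i)\}\le s_k.$$

The expectation in the lemma is thus at most $t_l\,\mathbb E\Gamma^2/T+s_k/T+4Tt_k\|\delta\|_2\|\Gamma\|_4^2$. Now apply (9). ∎

For a block $(e,g)\in J$, let $h_\mu=\#\{l\in g:|\Theta_{el}|\ge\mu\}$. Call the level $\mu$ *dense* for the block if $h_\mu\ge\max(2,|g|/\mu^3)$. A visible entry $(e,k)\in A$ is *$\mu$-bad* if $\mu$ is dense for its block and $8N_\mu(e,k)<\min(h_\mu,L_\mu)$.

**Lemma A.2.** *The expected number of $\mu$-bad entries is at most $C\mu^3Rt_+\exp(-\alpha\mu^2)$.*

**Proof.** We may assume $\mu\le b\sqrt m$, since otherwise $\mu$ is never dense. Let

$$N^\circ(e,k)=\#\{l\in\mathcal H_{k\mu}:|\Theta_{el}|\ge\mu/4\}.$$

Given the first three batches, (5) and Markov's inequality yield $\mathbb P(N_\mu<N^\circ/2)\le4\exp(-\gamma\mu^2/64)$. There are at most $4t_+$ visible entries, so this event contributes less than the stated bound. It remains to count the visible entries for which $\mu$ is dense and $N^\circ<\min(h_\mu,L_\mu)/4$.

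Take such an entry $(e,k)$, in the block $(e,g)$. At least $h_\mu-1-h_\mu/4\ge h_\mu/4$ models $l\in g$ outside $\mathcal H_{k\mu}\cup\{k\}$ have $|\Theta_{el}|\ge\mu$. Since $w_{kl}\ge1/|g|$, (7) gives

$$\sum_{l\notin\mathcal H_{k\mu}\cup\{k\}}w_{kl}\,a^*_{ek}a^\mu_{el}\ge\frac1{64\mu^3}.$$

Moreover, at least half of the $L_\mu$ teams contain no $l$ with $|\Theta_{el}|\ge\mu/4$. For each such team $H$, either $r^\mu_e(H)=1$ or some $l\in H$ has $|W^{(3)}_{el}|\ge\mu/4$. The number of these entries in model $k$ is therefore at most

$$\frac2{L_\mu}\sum_{\text{teams }H}\Big[64\mu^3\sum_{l\notin\mathcal H_{k\mu}\cup\{k\}}w_{kl}Q_\mu(k,l,H)+\sum_{e:(e,k)\text{ visible}}\ \sum_{l\in H}\mathbf 1\{|W^{(3)}_{el}|\ge\mu/4\}\Big].$$

By Lemma A.1, freshness and (5), its expectation is at most

$$\frac{C\mu^3}{T_\mu}\sum_lw_{kl}(t_k+t_l)+Ct_kT_\mu\exp(-\gamma\mu^2/16).$$

Sum over $k$, using that $w$ is symmetric with row sums at most $R$. ∎

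### A.2 Selecting the Edge Set

Define

$$\Psi_\lambda=pK+S\log p+(\lambda^2+\log R)M+pKB\exp(-\alpha\lambda^2/2).$$

**Proposition A.1.** *The selected set satisfies*

$$\mathbb E\big[|\hat A|+\|\Theta_{A\setminus\hat A}\|^2\big]\le C\Psi_\lambda+C\lambda^{-2}\|\Theta_{A^c}\|^2.$$

**Proof.** *Missed entries.* Put $\mu_1^2=\lambda^2+(4/\alpha)\log R$. Entries of $A$ with $|\Theta_{ek}|<2\mu_1$ contribute at most $4\mu_1^2M$ to $\|\Theta_{A\setminus\hat A}\|^2$. An entry with $|\Theta_{ek}|\ge2\max(\bar\mu,\lambda)$ is missed with probability at most $2\exp(-\gamma\Theta_{ek}^2/4)$. Such entries contribute at most $CM$ in expectation.

Every other entry of $A$ has a level $\mu\ge\mu_1$ with $\mu\le|\Theta_{ek}|<2\mu$, which we call its own level. Condition (a) fails at that level with probability at most $2\exp(-\gamma\Theta_{ek}^2/4)$, which again contributes at most $CM$. By Lemma A.2, the entries that are bad at their own level or a higher one contribute in expectation at most

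$$C\sum_{\nu\ge\mu_1}\nu^5Rt_+\exp(-\alpha\nu^2)\le Ct_+\exp(-\alpha\lambda^2/2).$$

We bound the remaining missed entries deterministically, one block at a time. The entries with own level $\mu$ contribute at most $4\mu^2h_\mu$. Over the levels that are not dense,

$$\sum\mu^2h_\mu\le\sum_\mu(\mu^2+|g|/\mu)\le2\bar\mu^2+|g|.$$

Put $F_\nu=\nu^2h_\nu$ if $\nu$ is dense, and $F_\nu=0$ otherwise. A remaining entry with own level $\mu$ satisfies $8\nu^2N_\nu\ge\min(F_\nu,\bar\mu^2)$ for all $\nu\ge\mu$, and it fails (b) or (c). Hence either

$$F_\mu<\bar\mu^2/\mu,\qquad\text{or}\qquad\sum_{\mu\le\mu'\le\nu}F_{\mu'}<\nu^2\ \text{ for some level }\nu\ge\mu.$$

The levels of the first kind have $\sum F_\mu\le\bar\mu^2$. For a fixed $\nu$, the levels of the second kind have $\sum F_\mu<\nu^2$, by the inequality for the smallest of them. Summing over $\nu$ gives at most $2\bar\mu^2$. Each block thus contributes at most $C(|g|+\bar\mu^2)$, and $\bar\mu^2\le C\log p$. Altogether,

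$$\mathbb E\|\Theta_{A\setminus\hat A}\|^2\le C\{(\lambda^2+\log R)M+S\log p+t_+\exp(-\alpha\lambda^2/2)\}.\tag{10}$$

*Selected entries.* There are at most $M+256\lambda^{-2}\|\Theta_{A^c}\|^2$ visible entries. An invisible entry has $|V_{ek}|\ge\max(\bar\mu,\lambda)$ with probability at most $2\exp(-\gamma\bar\mu^2/4)\le2/p$. These add at most $pK$ in expectation.

To handle (a)–(c), fix $k$ and $\mu$ and condition on the first three batches. The models in $\mathcal H_{k\nu}$ together have at most

$$v_\nu=4L_\nu T_\nu^2\Gamma^2t_k$$

visible entries. Define the contribution of the invisible ones by

$$Z_e=\sum_{\nu\ge\mu}\nu^2\,\#\{l\in\mathcal H_{k\nu}:(e,l)\text{ is invisible and }|V_{el}|\ge\nu/8\}.$$

Let $\nu_l$ be the lowest level $\nu\ge\mu$ with $l\in\mathcal H_{k\nu}$. The contributions of different models $l$ are independent, and that of $l$ is at most $512Y_{el}^2\mathbf 1\{Y_{el}\ge\nu_l/16\}$. By (5) and the Cauchy–Schwarz inequality, its moment generating function at $\theta$ is at most $1+3\exp(-4\theta\nu_l^2)$. With $x_0=\bar\mu^2/(16\mu)$,

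$$\log\mathbb E\exp(\theta Z_e)\le3\sum_{\nu\ge\mu}L_\nu T_\nu\exp(-4\theta\nu^2)\le C\bar\mu^2\exp(-3\theta\mu^2)\le\theta x_0/2,$$

because $\mu\ge\lambda_*$. Therefore

$$\mathbb P(Z_e\ge x)\le\exp(-\theta x/2)\qquad(x\ge x_0).\tag{11}$$

Also $x_0\ge\bar\mu/16$, so $\bar\mu^2\exp(-\theta x_0/4)\le C$.

We now count the pairs $e$ that satisfy (b) and (c). At most $16\mu v_\mu/L_\mu=64\mu T_\mu^2\Gamma^2t_k$ pairs are visible in at least $L_\mu/(16\mu)$ models of $\mathcal H_{k\mu}$. For every other pair, (b) forces $Z_e\ge x_0$. Classify these pairs by the lowest level $\nu\ge\mu$ at which $e$ is visible in some model of $\mathcal H_{k\nu}$, and apply (11).

- If $\nu=\mu$, the expected count is at most $v_\mu\exp(-\theta x_0/2)\le CT_\mu^2\Gamma^2t_k$.
- If $\nu>\mu$, then (c) at level $\nu/2$ also forces $Z_e\ge\nu^2/32$. Since $2\alpha\le\theta/128$, the expected count over all such $\nu$ is at most $\sum_\nu v_\nu\exp(-\theta x_0/4-\theta\nu^2/128)\le C\Gamma^2t_k$.
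- If there is no such level, then (c) at level $\bar\mu$ forces $Z_e\ge\bar\mu^2/8$. By (6), the expected count is at most $p\le t_k$.

The total is at most $C\mu T_\mu^2\Gamma^2t_k$. Model $k$ belongs to none of its own teams, so (a) is conditionally independent of (b) and (c). For an invisible entry, (a) has probability at most $2\exp(-\gamma\mu^2/16)$. Summing over $k$ and $\mu$ and using $\mathbb E\Gamma^2\le C$,

$$\mathbb E|\hat A|\le M+256\lambda^{-2}\|\Theta_{A^c}\|^2+pK+Ct_+\exp(-\alpha\lambda^2/2).\tag{12}$$

Combine (8), (10) and (12), and use $\exp(-\alpha\lambda^2/2)\le C\lambda^{-2}$. ∎

### A.3 Refitting

**Proof of Theorem 1.** Let $\Phi(\Omega)=\Omega+\Omega^{-1}$, applied to each model. Its derivative $D\mapsto D-\Omega^{-1}D\Omega^{-1}$ is self-adjoint, with eigenvalues in $[0,\rho]$ on the convex set $\mathcal S_\kappa$. Hence

$$\Delta:=\Theta-\sqrt m\,\Omega_0=\sqrt m\{\Phi(\Omega)-\Phi(\Omega_0)\}\quad\text{satisfies}\quad\|\Delta\|_F\le\rho\sqrt m\,\|\Omega-\Omega_0\|_F.\tag{13}$$

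Let $\Omega^+$ be the next iterate. Truncating eigenvalues is the Frobenius projection onto $\mathcal S_\kappa$, so it cannot increase the error. Before truncation, $\sqrt m$ times the error equals

- $\Delta-W^{(5)}$ on the diagonal and on $\hat A$;
- $\Delta-\Theta$ on $A\setminus\hat A$;
- $-\sqrt m\,\Omega_0$ elsewhere.

The elements of $W^{(5)}$ are centered, independent of $\hat A$, and have variance at most $2$. Define $\eta>0$ by $(1+2\eta)\rho=1$. Then

$$m\,\mathbb E\|\Omega^+-\Omega_0\|_F^2\le(1+\eta)\|\Delta\|_F^2+C\,\mathbb E\big[|\hat A|+\|\Theta_{A\setminus\hat A}\|^2\big]+2m\mathcal E+2pK.\tag{14}$$

Insert Proposition A.1 and the bound $\|\Theta_{A^c}\|^2\le2m\mathcal E+2\|\Delta\|_F^2$. Fix $\lambda_*$ so large that the added coefficient of $\|\Delta\|_F^2$ is at most $\eta$. By (13), the mean squared error $\varepsilon_i$ of the $i$-th iterate satisfies

$$\varepsilon_i\le\rho\,\varepsilon_{i-1}+C\mathcal E+C\Psi_\lambda\rho^{i/2}.$$

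Maximality of $i_*$ gives $\rho^{i_*/2}\le C/n$, also when $i_*=0$. Therefore

$$\varepsilon_{i_*}\le\rho^{i_*}\varepsilon_0+C\mathcal E+C\Psi_\lambda\rho^{i_*/2}\le C\mathcal E+C(\varepsilon_0+\Psi_\lambda)/n,\tag{15}$$

and $\varepsilon_0\le\kappa^2pK$.

Take the smallest $\lambda$ in the grid with $\exp(\alpha\lambda^2/2)\ge B/d$. Then $\lambda^2+\log R\le C\log(2R+B/d)$, and the last term of $\Psi_\lambda$ is at most $pKd\le pK+M$. This candidate satisfies (3).

It remains to analyze (2). Condition on the candidates $\Omega_1,\dots,\Omega_N$ and put $x_j=\|\Omega_j-\Omega_0\|_F$. The value of (2) at $\Omega_j$, minus its value at $\Omega_0$, has the form $D_j+z_jx_j$. Here $D_j$ is the Bregman divergence of $-\log\det$, so $x_j^2/(2\kappa^2)\le D_j\le x_j^2/2$. The term

$$z_jx_j=\sum_k\operatorname{tr}\{(\tilde\Sigma^k-\Sigma_0^k)(\Omega_j^k-\Omega_0^k)\}$$

is centered with variance at most $4x_j^2/n$, so we may take $\mathbb Ez_j^2\le4/n$. Comparing the minimizer $\hat\jmath$ with any $j$ and using Young's inequality gives $x_{\hat\jmath}^2\le C(x_j^2+\sum_iz_i^2)$. Thus

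$$\mathbb E\|\hat\Omega-\Omega_0\|_F^2\le C\min_j\mathbb E\|\Omega_j-\Omega_0\|_F^2+CN/n.\tag{16}$$

Since $N\le CK$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2

Use the notation of Appendix A. For a block, let $\|\Theta_g\|$ and $\|Y_g\|$ be the norms over its entries. A block rejected by (4) has

$$\|\Theta_g\|^2\le2\lambda_*^2(|g|+\tau)+2\|Y_g\|^2,\qquad\text{and}\qquad\mathbb E\|Y_g\|^2\le C|g|.$$

An accepted block has either $|g|\le4\lambda_*^{-2}\|\Theta_g\|^2$ or $\|Y_g\|^2\ge\lambda_*^2(|g|+\tau)/4$. By independence across models, the latter event has probability at most

$$3^{|g|}\exp\{-\gamma\lambda_*^2(|g|+\tau)/8\}\le\exp(-|g|-\tau).$$

Writing $G$ for the total number of blocks, we obtain

$$\mathbb E\big[|\hat A|+\|\Theta_{A\setminus\hat A}\|^2\big]\le C\lambda_*^2(M+S\tau)+G\exp(-\tau)+4\lambda_*^{-2}\|\Theta_{A^c}\|^2.$$

Use this in place of Proposition A.1 in (14) and (15). Part 1 follows from $G\le p^2K$.

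For part 2, we have $G\le pG_0$ and $p\le2G_0$. The diagonal of $W^{(5)}$ is now zero, so the term $2pK$ disappears from (14). Also $I-\Omega_0^k$ and $\Phi(I)-\Phi(\Omega_0^k)$ have the same diagonal, because $\Sigma_0^k$ has unit diagonal. By (13), the diagonal accounts for at most $\rho^2\varepsilon_0$ of the initial error. Hence $(1-\rho^2)\varepsilon_0\le2\kappa^2M+2\mathcal E$, and (15) gives the claim. ∎

## Appendix C. Proof of Theorem 3

We use a standard product form of Fano's method. A *cell* is a set of coordinates $(i,j,k)$ with $i\le j$. Take disjoint cells, and on cell $u$ a set $\mathcal V_u$ of at least two vectors. Suppose that distinct $v,v'\in\mathcal V_u$ satisfy

$$\|v\|^2=\tfrac1{100}\log|\mathcal V_u|\le\|v-v'\|^2.$$

Choose one $v_u$ per cell and add $n^{-1/2}\sum_uv_u$, symmetrically, to the tuple with all matrices equal to $\frac32I$. If all these tuples lie in $\mathcal S_\kappa$, the minimax risk over them is at least

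$$\frac cn\sum_u\log|\mathcal V_u|.\tag{17}$$

To see this, draw the $v_u$ independently and uniformly, and reveal all but one. The Kullback–Leibler divergence between two remaining laws is at most $\frac n4\|\Omega-\Omega'\|_F^2\le\frac1{50}\log|\mathcal V_u|$. Every test then errs with probability at least $1/3$, by Pinsker's inequality if $|\mathcal V_u|=2$ and by Fano's inequality otherwise. Rounding an estimator to the nearest vector shows that its Bayes risk on the cell is at least $c\log|\mathcal V_u|/n$. Summing over cells gives (17).

**Part 1.** Choose an even integer $D\in[4dp^\epsilon,6dp^\epsilon]$ and a $D$-regular circulant graph on the nodes. Its edges carry $pDK/(2g_0)\ge2p^\epsilon S$ blocks. Apply (17) to three families.

- Each diagonal coordinate is a cell with two opposite vectors. This gives $cpK/n$.
- Fix $S$ of these blocks. Each of their $M$ entries is a cell with two opposite vectors. This gives $cM/n$.
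- Form $S$ cells, each consisting of $\lceil p^\epsilon\rceil$ of these blocks. Each vector is constant on one block and zero elsewhere. This gives $c\epsilon S\log p/n$.

In each family, at most $S$ blocks are nonzero. The absolute row sums of the perturbation are at most $D\sqrt{\log p/(100n)}\le1/10$, so all tuples lie in $\mathcal S_\kappa$. The largest of the three bounds proves part 1.

**Part 2.** Let $p=2h$ with $h\ge2$. For each $k$ and $i\le h$, take the cell $\{(i,j,k):j>h\}$ with its $h$ rescaled coordinate vectors. For large $n$ all resulting tuples lie in $\mathcal S_\kappa$, and (17) gives the lower bound $chK\log h/n$. It suffices to describe each tuple by a set $J$ with

$$\mathcal E=0,\qquad M=hK,\qquad R\le R_0,\qquad S\log p\le ChK.$$

The ratio in the theorem is then at least $c\log h$. Two choices of $h$ work.

First, let $h=\max(2,\lfloor\sqrt{\log K}\rfloor)$. Partition the models according to their edge sets, use this partition for every pair, and let $J$ be the set of nonzero blocks. Then $R=1$. There are at most $h^h$ edge sets, so $S\log p\le h^{h+1}\log(2h)\le Ch\exp(h^2)\le ChK$.

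Second, if $R_0\ge4$, let $h=\lfloor\sqrt{R_0}\rfloor$. For each pair, partition the models by the presence of that edge, and let $J$ be the set of nonzero blocks. Each model lies in at most $h$ groups of $J$, so $R\le R_0$. Also $S\le h^2\le K$, so $S\log p\le hK$.

The larger choice satisfies $\log h\ge c\log\{2R_0\log(3K)\}$. ∎

## Appendix D. Additional Technical Details

We use the following consequence of Pisier (1986, Theorem 2.2). If $X$ is a Gaussian vector with covariance at most $I$ and $F$ is locally Lipschitz, then for $q\ge2$,

$$\|F(X)-\mathbb EF(X)\|_q\le C\sqrt q\,\big\|\,\|\nabla F(X)\|\,\big\|_q.\tag{18}$$

A direct Lipschitz bound in part (b) below would lose a factor $\sqrt{p/m}$. The oddness of $\varphi$ avoids this loss, which is why Theorem 1 needs no relation between $n$ and $p$.

**Lemma D.1.** *In the setting of Appendix A, fix a model $k$, and let $\mu\ge1$ and $q\ge2$.*

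*(a) $a^\mu_{ek}\le C\min\{1,\Theta_{ek}^2+(\Sigma^k_{0,e})^2\}$.*

*(b) For every nonrandom $x\in\mathbb R^{\mathcal P}$, $\big\|\sum_ex_e(\xi^\mu_{ek}-a^\mu_{ek})\big\|_q\le Cq^2\|x\|$.*

*(c) If $\mu\le b\sqrt m$ is a level, then*

$$\Big\|\Big\{\sum_e(\xi^\mu_{ek})^2\Big\}^{1/2}\Big\|_q\le C\{\sqrt{s_k}+p\exp(-\gamma\mu^2/256)+q\sqrt p\}.$$

**Proof.** Drop the index $k$ and write $\Sigma_0=(\sigma_{ij})$. Put $f(\cdot)=\varphi(\cdot/\mu)$, so that $|f|\le1$ and $|f'|,|f''|\le C$. Let $X_1,\dots,X_p\in\mathbb R^m$ be the columns of one batch $X$, and let $U=\Theta-W$ be the corresponding matrix.

Fix $i$, and put

$$y=\|X_i\|/\sqrt m,\qquad u=X_i/\|X_i\|,\qquad\chi=\sqrt m(y^2-\sigma_{ii}).$$

Then $\|y\|_q\le C\sqrt q$ and $\|\chi\|_q\le Cq$. For $j\ne i$, regress $X_j$ on $X_i$ and split the residual along $u$:

$$X_j=\beta_jX_i+\zeta_ju+E_j,\qquad\beta_j=\sigma_{ij}/\sigma_{ii},\qquad E_j\perp u.$$

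Here $\|\beta\|\le\kappa$. Given $X_i$, the vector $\zeta$ is $\mathcal N(0,\Sigma')$, where $\Sigma'\preceq I$ is the conditional covariance. The matrix $(E_j)_j$ is conditionally independent of $\zeta$, and is centered Gaussian with covariance $\Sigma'\otimes(I-uu^\top)$. Moreover,

$$U_{ij}=\psi_j-y\zeta_j,\qquad\psi_j=\Theta_{ij}-\beta_j\chi,\qquad\|\psi\|\le b\sqrt m+\kappa|\chi|.$$

(a) Since $f$ is odd, $\mathbb E[f(-y\zeta_j)\mid X_i]=0$. Thus $|\mathbb Ef(U_{ij})|\le C\,\mathbb E|\psi_j|\le C(|\Theta_{ij}|+|\sigma_{ij}|)$. Square this bound, and recall that $a^\mu_{ek}\le1$.

(b) Regard $x$ as a symmetric matrix with zero diagonal and rows $x_i$, and let $F=\sum_ex_ef(U_e)$. With $z_j=x_{ij}f'(U_{ij})$, we have $\|z\|\le C\|x_i\|$ and

$$-\nabla_{X_i}F=yu\sum_jz_j\beta_j+\frac u{\sqrt m}\sum_jz_j\zeta_j+\frac1{\sqrt m}\sum_jz_jE_j.$$

The length of the first term has $L^q$ norm at most $C\sqrt q\|x_i\|$. The same holds for the third term. Indeed, given $(X_i,\zeta)$, it is centered Gaussian with covariance at most $\|z\|^2I_m/m$.

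For the second term, let $P=\sum_jz_j\zeta_j$. Since $f'$ is even, $\mathbb E[f'(-y\zeta_j)\zeta_j\mid X_i]=0$. Hence

$$|\mathbb E[P\mid X_i]|\le C\sum_j|x_{ij}||\psi_j|\le C\|x_i\|(\sqrt m+|\chi|).$$

Also $|\partial P/\partial\zeta_j|\le C|x_{ij}|(1+y|\zeta_j|)$. Apply (18) conditionally on $X_i$, followed by Minkowski's inequality in $L^{q/2}$. This gives $\|P-\mathbb E[P\mid X_i]\|_q\le Cq^{3/2}\|x_i\|$.

Together these bounds show that $\|\nabla_{X_i}F\|$ has $L^q$ norm at most $Cq^{3/2}\|x_i\|$. Summing squares over $i$ by Minkowski's inequality and applying (18),

$$\|F-\mathbb EF\|_q\le Cq^2\|x\|.$$

Finally, write $f_e^{(r)}=f(U_e^{(r)})$ and $\bar f_e=\mathbb Ef(U_e)$. Then

$$\xi^\mu_e-a^\mu_e=f_e^{(2)}(f_e^{(1)}-\bar f_e)+\bar f_e(f_e^{(2)}-\bar f_e).$$

Apply the bound for $F$ to each term, conditioning on the second batch in the first.

(c) If $e$ is invisible and $\xi_e^\mu\ne0$, then $|W^{(1)}_e|\ge\mu/4$. As $\mu\ge8$, it follows that

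$$\Big\{\sum_e(\xi^\mu_e)^2\Big\}^{1/2}\le2\sqrt{s_k}+F_0,\qquad F_0=\Big\{\sum_e(|W^{(1)}_e|-\mu/8)_+^2\Big\}^{1/2}.$$

The fourth moments of $W_e^{(1)}$ are bounded. The Cauchy–Schwarz inequality and (5) therefore give $\mathbb EF_0^2\le Cp^2\exp(-\gamma\mu^2/128)$. Since $F_0$ is a 1-Lipschitz function of $W^{(1)}$, its gradient in $X$ has length at most $2\|X\|_F/\sqrt m$. This quantity has $L^q$ norm at most $C\sqrt{pq}$, so (18) gives $\|F_0-\mathbb EF_0\|_q\le Cq\sqrt p$. ∎
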